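\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\F{\mathcal F}
\newcommand\A{\mathcal A}
\newcommand\one{\mathbf 1}
\newcommand\ve{\varepsilon}
\newcommand\cov{\operatorname{cov}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Law{\operatorname{Law}}
\newcommand\id{\operatorname{id}}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Iterated expectations: Hilbert space approach and least action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real square-integrable random variables with the same law, and let $X_n$ be obtained from $X$ by $n$ successive conditional expectations. We maximize $\cov(Y,X_n)$ over the sigma-algebras and the probability space. This extends the covariance problem for coherent distributions to opinions of higher order.
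We prove that $2n$ times the gap between the supremum and $\Var X$ converges to Brenier's least action of a generalized incompressible flow from $X$ to $Y$, whether the action is finite or not. No regularity of the law is assumed. As a corollary, for symmetric $X$ the Hilbert space bound on $\cov(X,X_n)$ is tight for all $n$ exactly when $X$ is distributed as a coordinate of a rotation-invariant planar vector.
We also find the gap up to absolute constants for every joint law and every $n$. Finally, for a Bernoulli variable with success probability $p<1/2$, we show that the infimum of $\E[XX_n]$ decays exponentially, and we compute the exact exponent.
\end{abstract}

\section{Introduction}

Let $X$ be a real square-integrable random variable on a probability space $(\Omega,\F,\P)$. Given sigma-algebras $\F_1,\dots,\F_n\subset\F$, which need not be nested, put
$$X_0=X,\qquad X_k=\E[X_{k-1}\mid\F_k].$$
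We call $X_n$ an \emph{opinion of order $n$} about $X$. In all optimization problems below, the joint law of the given random variables is fixed, while the probability space and the sigma-algebras are free.

To explain the name, imagine $n$ experts with a common prior. The first one forecasts $X$, the second one forecasts the opinion of the first, and so on. When $X$ is the indicator of an event, the joint law of two opinions of order one is called a coherent distribution.

The theory of coherent distributions asks how far Bayesian experts can disagree, and covariance is one of its basic measures of disagreement. Conditional expectations are self-adjoint, so minimizing the covariance of two opinions of orders $k$ and $n-k$ is the same as minimizing $\cov(X,X_n)$. If we remember only that conditional expectations are orthogonal projections, we get the Hilbert space bound
\begin{equation}\label{hilbert}
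\cov(X,X_n)\ge-\cos^{n+1}\Big(\frac{\pi}{n+1}\Big)\Var X
\end{equation}
(see Appendix~\ref{app_hilbert}). For $n=2$ the constant is $-1/8$, as in \citet{ABST} and \citet{Cichomski}. \citet{Kravchenko} proved that, for a nondegenerate Bernoulli variable with success probability $p$, this bound is tight exactly when $p\in[1/3,2/3]$. He also computed the optimum for the other values of $p$.

For large $n$, the bound \eqref{hilbert} allows a chain of rational experts to turn $X$ almost into its opposite. Our aim is to find what takes the place of Hilbert space geometry when the projections must be conditional expectations. We allow an arbitrary target $Y$ and set
\begin{equation}\label{defD}
D_n(X,Y)=\inf\E\big[X^2+Y^2-2YX_n\big].
\end{equation}
If $X$ and $Y$ have the same law $\nu$, then
$$\sup\cov(Y,X_n)=\Var X-\tfrac12D_n(X,Y).$$
For a law symmetric about zero, the choice $Y=-X$ gives back covariance minimization.

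The answer comes from fluid mechanics. A \emph{flow from $X$ to $Y$} is a process $(Z_t)_{t\in[0,1]}$ with absolutely continuous paths such that
\begin{itemize}
\item $(Z_0,Z_1)$ has the same law as $(X,Y)$;
\item $Z_t$ has law $\nu$ for every $t$.
\end{itemize}
The \emph{least action} is
$$\A(X,Y)=\inf\E\int_0^1\dot Z_t^2\,dt,$$
where the infimum is over all such flows and $\inf\varnothing=\infty$. For uniform $\nu$, this is the one-dimensional case of the variational problem introduced by \citet{Brenier} to construct generalized solutions of the incompressible Euler equations.

\begin{theorem}\label{thm_action}
Let $X$ and $Y$ be real square-integrable random variables with the same law. Then
$$\lim_{n\to\infty}nD_n(X,Y)=\A(X,Y)\in[0,\infty].$$
Suppose that $\A(X,Y)<\infty$. For each $n$, choose sigma-algebras achieving \eqref{defD} up to $o(1/n)$, and put $X_{n+1}=Y$. Then the polygonal paths through the points $(\frac{k}{n+1},X_k)$, $0\le k\le n+1$, form a tight sequence in $C[0,1]$. Each of its weak limit points is a flow of least action.
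\end{theorem}

Thus an optimal hierarchy of beliefs moves like an ideal fluid, with the order of belief playing the role of time. This identifies the symmetric laws for which the Hilbert space approach loses nothing.

\begin{corollary}\label{cor_tight}
Let $X$ be symmetric about zero with variance one, and let $c_n=\inf\cov(X,X_n)$. Then $n(1+c_n)\to\frac12\A(X,-X)$, and the following are equivalent:
\begin{enumerate}
\item $c_n=-\cos^{n+1}\big(\frac\pi{n+1}\big)$ for every $n\ge1$;
\item $n(1+c_n)\to\pi^2/2$;
\item $X$ is distributed as a coordinate of a rotation-invariant random vector in $\R^2$.
\end{enumerate}
\end{corollary}

The third condition covers the Gaussian, uniform and arcsine laws. At the other extreme, a discrete law admits no nonconstant flow, and then Theorem~\ref{thm_action} says only that $D_n$ decays more slowly than $1/n$. Our second theorem gives the order of $D_n$ in all cases. Let
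$$J(a)=\P(X\le a<Y)$$
be the mass that has to cross the level $a$ upwards. We write $\asymp$ for equality up to positive constant factors.

\begin{theorem}\label{thm_order}
Let $X$ and $Y$ be real square-integrable random variables with the same law $\nu$. For every $n\ge1$,
$$D_n(X,Y)\asymp\frac{\E(X-Y)^2}{n}+\Phi_n,\qquad
\Phi_n=\iint_{a<b}\Big(\frac{J(a)}{6\sqrt n}-\nu\big((a,b]\big)\Big)^+da\,db.$$
Moreover, if $\rho$ is the density of the absolutely continuous part of $\nu$, then
$$\A(X,Y)\asymp\E(X-Y)^2+\int_\R\frac{J(a)^2}{\rho(a)}\,da,$$
where $0/0=0$. The constants in both estimates are absolute.
\end{theorem}

For example, a density proportional to $|x|^\alpha$ on $[-1,1]$ with $\alpha>1$ gives $D_n(X,-X)$ of order $n^{-(\alpha+3)/(2\alpha+2)}$. So every exponent between $1/2$ and $1$ occurs.

We now return to a Bernoulli variable with success probability $p$, and put $m_n(p)=\inf\E[XX_n]$. The minimal covariance is $m_n(p)-p^2$. In this notation, the result of \citet{Kravchenko} for $p\le1/3$ reads $m_2(p)=4p^3/(1+p)^2$. Replacing $X$ by $1-X$ gives $m_n(p)=2p-1+m_n(1-p)$, and Theorem~\ref{thm_order} with $Y=1-X$ gives $m_n(1/2)\asymp n^{-1/2}$. It remains to consider $p<1/2$. Here the decay is exponential, and its base is the ratio of \citet{Specht},
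$$\mathcal S(H)=\frac{(H-1)H^{1/(H-1)}}{e\ln H},\qquad H>1,$$
which is the best constant in the reverse inequality between the arithmetic and geometric means of numbers in $[1,H]$.

\begin{theorem}\label{thm_event}
Let $0<p<1/2$ and $H=(1-p)/p$. There is a constant $C_p$ such that, for all $n\ge1$,
$$\mathcal S(H)^{-n}\exp\Big(-C_p\sqrt{n\ln(n+1)}\Big)\le m_n(p)\le\mathcal S(H)^{-n}.$$
In particular, $m_n(p)^{1/n}\to1/\mathcal S(H)$.
\end{theorem}

We do not determine the subexponential factor. All our constructions come from one identity: an exponential moving average of a stationary process is a conditional expectation of its current value. These averages play the part that ladder distributions play for $n=2$. The main difficulty in Theorem~\ref{thm_action} is that a flow need not be stationary and its law may be singular.

\paragraph{Related literature.}
Coherent distributions go back to \citet{Dawid}, and their extremal problems were promoted by \citet{BP}. The question of when the Hilbert space bound is tight, which is our starting point, is taken from \citet{Kravchenko}. Iterated expectations under a common prior were studied by \citet{Samet}. The bound \eqref{hilbert} itself is a known fact about products of projections; see, for instance, \citet{Swartworth}.

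The closest earlier result is qualitative. \citet{CG} showed that, on an atomless space, finitely many conditional expectations can bring a bounded variable arbitrarily close to any variable with the same law; see also \citet{Komisarski}. For two-valued variables this is the principle of the countercurrent heat exchanger. \citet{MP} and \citet{Czartowski} analyze a particular exchange protocol, whose error is asymptotic to $(\pi N)^{-1/2}$ when each body is cut into $N$ pieces. Our lower bounds apply to all protocols. \citet{LHS} realize products of projections by conditional expectations in Gaussian spaces, and the implication $3\Rightarrow1$ of Corollary~\ref{cor_tight} uses the same mechanism.

For the uniform law, the action also appears in the theory of random permutations \citep{RVV,KV}. In particular, \citet{RVV} proved that a random sine curve is the unique optimal flow from $X$ to $-X$. This is the uniform case of the last step in our proof of Corollary~\ref{cor_tight}.

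\section{Hilbert space approach}

We write $\|\cdot\|$ for the norm in $L^2(\P)$ and $P_k$ for the projection $\E[\,\cdot\mid\F_k]$. By the Pythagorean theorem, the map
$$\mathcal VX=(X_0-X_1,\ \dots,\ X_{n-1}-X_n,\ X_n)$$
is a linear isometry of $L^2$ into $(L^2)^{n+1}$. Consequently, with $X_{n+1}=Y$,
\begin{equation}\label{energy}
\E\big[X^2+Y^2-2YX_n\big]=\big\|\mathcal VX-(0,\dots,0,Y)\big\|^2=\sum_{k=1}^{n+1}\|X_k-X_{k-1}\|^2.
\end{equation}

The quantity $D_n(X,Y)$ depends only on the law $\mu$ of $(X,Y)$, so we also denote it by $D_n(\mu)$. For a measure $\eta$ on $\R$, let $\id_\eta$ be its image under $x\mapsto(x,x)$. In the next two lemmas all variables are square-integrable, but they need not have equal laws. The proofs are in Appendices~\ref{app_metric} and~\ref{app_approx}.

\begin{lemma}\label{lem_metric}
The quantity $D_n(X,Y)$ is symmetric in $X$ and $Y$, nonincreasing in $n$, and convex as a function of the joint law. Also, $D_0(X,Y)=\|X-Y\|^2$, and
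$$\sqrt{D_{n+m}(X,Y)}\le\sqrt{D_n(X,W)}+\sqrt{D_m(W,Y)}.$$
\end{lemma}

The second lemma allows us to use sequences that satisfy the equations $\E[W_{k-1}\mid W_k]=W_k$ only approximately.

\begin{lemma}\label{lem_approx}
For any $W_0,\dots,W_n$ defined on the same space as $X$ and $Y$,
\begin{align*}
\sqrt{D_n(X,Y)}\le{}&\Big(\sum_{k=1}^n\|W_k-W_{k-1}\|^2\Big)^{1/2}+\sum_{k=1}^n\big\|\E[W_k-W_{k-1}\mid W_k]\big\|\\
&+\|X-W_0\|+\|W_n-Y\|.
\end{align*}
\end{lemma}

We now introduce moving averages. Let $(Z_t)_{t\in\R}$ be a jointly measurable process with $\sup_t\|Z_t\|<\infty$, and fix $h>0$. Throughout the paper, $\Gamma_k$ denotes a sum of $k$ independent standard exponential variables, independent of everything else, and $\Gamma_0=0$. Define
\begin{equation}\label{average}
W_k(t)=\E[Z_{t+h\Gamma_k}\mid Z].
\end{equation}
Then $W_0=Z$ and $W_k(t)=h^{-1}\int_t^\infty e^{(t-s)/h}W_{k-1}(s)\,ds$. So for $k\ge1$ the path $W_k$ is locally absolutely continuous, and
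\begin{equation}\label{ode}
h\dot W_k=W_k-W_{k-1}.
\end{equation}
Let $\varphi\in C^1(\R)$ have a bounded derivative. By the chain rule and Fubini's theorem, $t\mapsto\E\varphi(W_k(t))$ is locally absolutely continuous, and for almost every $t$
\begin{equation}\label{stein}
h\frac d{dt}\E\varphi(W_k(t))=\E\big[(W_k(t)-W_{k-1}(t))\,\varphi'(W_k(t))\big].
\end{equation}

\begin{lemma}\label{lem_stationary}
If $Z$ is strictly stationary, then $W_n(0)$ is an opinion of order $n$ about $Z_0$. In particular,
$$D_n(Z_0,Z_1)\le\E\big(Z_{\Gamma_n/n}-Z_1\big)^2.$$
\end{lemma}

\begin{proof}
We use the stationarity argument familiar from Stein's method. The left side of \eqref{stein} vanishes, and the right side does not depend on $t$. Since $\varphi'$ is an arbitrary bounded continuous function, $\E[W_{k-1}(0)\mid W_k(0)]=W_k(0)$. So we can take $\F_k=\sigma(W_k(0))$. For $h=1/n$ we have $\E[Z_1W_n(0)]=\E[Z_1Z_{\Gamma_n/n}]$ and $\E Z_0^2=\E Z_{\Gamma_n/n}^2$, which gives the bound.
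\end{proof}

\section{Least action and proof of Theorem~\ref{thm_action}}

Let $\mu$ be the law of $(X,Y)$, and let $\nu$ be its common marginal.

\subsection{Nearly optimal opinions}

Fix a flow $Z$ from $X$ to $Y$ with finite action $A=\E\int_0^1\dot Z_t^2\,dt$. Extend it by $Z_t=Z_0$ for $t<0$ and $Z_t=Z_1$ for $t>1$. Only the one-dimensional marginals of $Z$ are constant in time, so Lemma~\ref{lem_stationary} does not apply.

We make two changes to the construction. We start the moving averages at a random time, which makes the error in \eqref{stein} small. We also keep a part of the population at rest and spread it over the places where this error occurs, so that the error remains small after conditioning. Because of the resting part, we first treat the laws
$$\mu_\theta=\theta\mu+(1-\theta)\id_\nu.$$

\begin{proposition}\label{prop_theta}
For every $\theta\in(0,1)$, we have $\limsup_n nD_n(\mu_\theta)\le\theta A$.
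\end{proposition}

\begin{proof}
Fix $\ve\in(0,1)$ and a probability density $\psi\in C^1(\R)$ supported in $[-\ve,0]$. Let $S$ have density $\psi$ and be independent of $Z$. Put $h=(1+\ve)/n$ and $\sigma=h\sqrt n$, and define $W_k$ by \eqref{average}. Constants $C$ below depend only on $\psi$ and $\theta$.

\smallskip
\emph{Step 1: the averages stay close to the flow.} Choose a finite, jointly measurable version of $\dot Z$, and set
$$R(t)=\int_\R|\dot Z_{t+u}-\dot Z_t|\,\min(1,\sigma^2/u^2)\,du.$$
For $k\le n$, the variable $\zeta=h(\Gamma_k-k)$ has mean zero and variance at most $\sigma^2$. With $t=s+kh$, we therefore have
$$W_k(s)-Z_t=\E\Big[\int_0^\zeta(\dot Z_{t+u}-\dot Z_t)\,du\ \Big|\ Z\Big].$$
Chebyshev's inequality for $\zeta$ gives
\begin{equation}\label{close}
|W_k(s)-Z_{s+kh}|\le R(s+kh),\qquad0\le k\le n.
\end{equation}
Let $r_n$ and $\omega(u)$ be the norms of $R$ and $\dot Z_{\cdot+u}-\dot Z$ in $L^2(dt\otimes\P)$. We have $\omega\le2\sqrt A$, and $\omega(u)\to0$ as $u\to0$ by continuity of translations. Minkowski's inequality and dominated convergence yield
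\begin{equation}\label{small}
r_n\le\sigma\int_\R\omega(\sigma v)\min(1,v^{-2})\,dv=o(n^{-1/2}).
\end{equation}

\smallskip
\emph{Step 2: the increments.} We have $\dot W_k(s)=\E[\dot Z_{s+h\Gamma_k}\mid Z]$. The points $h\Gamma_k$, $k\ge1$, are distributed as those of a Poisson process of intensity $1/h$ on $(0,\infty)$. By \eqref{ode} and Jensen's inequality,
\begin{equation}\label{increments}
\sum_{k=1}^n\|W_k(S)-W_{k-1}(S)\|^2\le h^2\sum_{k\ge1}\E\dot Z_{S+h\Gamma_k}^2=hA.
\end{equation}

\smallskip
\emph{Step 3: the error in the conditional expectations.} Let $T$ be uniform on $[-1,2]$ and $\xi$ be uniform on $[-1,1]$, independent of each other and of $(Z,S)$. Put
$$L=Z_T+\xi R(T).$$
Take $\varphi$ as in \eqref{stein}. Multiply \eqref{stein} by $\psi$ and integrate by parts. Since $\E\varphi(Z_t)$ does not depend on $t$ and $\int\psi'=0$, we get
$$\E\big[(W_k(S)-W_{k-1}(S))\varphi'(W_k(S))\big]=-h\int\psi'(s)\,\E\big[\varphi(W_k(s))-\varphi(Z_{s+kh})\big]\,ds.$$
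On the support of $\psi$, the time $t=s+kh$ lies in $[-1,2]$. By \eqref{close},
$$|\varphi(W_k(s))-\varphi(Z_t)|\le\int_{Z_t-R(t)}^{Z_t+R(t)}|\varphi'(x)|\,dx.$$
Hence, for $1\le k\le n$,
\begin{equation}\label{defect}
\begin{split}
\big|\E\big[(W_k(S)-W_{k-1}(S))\varphi'(W_k(S))\big]\big|&\le6h\sup|\psi'|\cdot\E\big[R(T)|\varphi'(L)|\big]\\
&\le Chr_n\|\varphi'(L)\|.
\end{split}
\end{equation}
Note that $L$ does not depend on $k$.

\smallskip
\emph{Step 4: adding the resting population.} Take an independent event $B$ of probability $\theta$, and define
$$(X',W_k',Y')=\begin{cases}(Z_0,\ W_k(S),\ Z_1)&\text{on }B,\\(Z_T,\ L,\ Z_T)&\text{outside }B.\end{cases}$$
The pair $(X',Y')$ has law $\mu_\theta$. The increments of $W'$ vanish outside $B$, and
$$\|\varphi'(L)\|\le(1-\theta)^{-1/2}\|\varphi'(W_k')\|.$$
Bounded continuous functions are dense in $L^2(\Law W_k')$, so \eqref{defect} implies
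$$\big\|\E[W_k'-W_{k-1}'\mid W_k']\big\|\le Chr_n.$$
Next, $Z_S=Z_0$ and $Z_{S+nh}=Z_1$. Together with \eqref{close} and the boundedness of $\psi$, this gives $\|X'-W_0'\|+\|W_n'-Y'\|\le Cr_n$. Now Lemma~\ref{lem_approx}, \eqref{increments} and the bound $nh\le2$ show that
$$\sqrt{D_n(\mu_\theta)}\le\sqrt{\theta hA}+Cr_n.$$
By \eqref{small}, $\limsup nD_n(\mu_\theta)\le\theta(1+\ve)A$. It remains to let $\ve\to0$.
\end{proof}

We now move the resting population as well. Let $W$ equal $Y$ on an independent event of probability $\theta$ and equal $X$ elsewhere. Then $(X,W)$ has law $\mu_\theta$ and $(W,Y)$ has law $\mu_{1-\theta}$. Fix $\lambda\in(0,1)$. Assign $\lfloor\lambda n\rfloor$ experts to the second pair and the others to the first. Lemma~\ref{lem_metric} and Proposition~\ref{prop_theta} give
$$\limsup_n\sqrt{nD_n(X,Y)}\le\sqrt{\frac{\theta A}{1-\lambda}}+\sqrt{\frac{(1-\theta)A}{\lambda}}.$$
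Let $\theta\to1$, then $\lambda\to0$, and take the infimum over flows. We obtain
\begin{equation}\label{limsup}
\limsup_n nD_n(X,Y)\le\A(X,Y).
\end{equation}

\subsection{Lower bound}

For each $n$, choose sigma-algebras for which the value of \eqref{energy} is $\delta_n=D_n(X,Y)+o(1/n)$. Let $Z^n$ be the polygonal path from Theorem~\ref{thm_action}. By \eqref{energy},
$$\E\int_0^1(\dot Z^n_t)^2\,dt=(n+1)\delta_n.$$
Consider any subsequence along which $n\delta_n$ has a finite limit $\ell$.

Extend the functional $z\mapsto\int_0^1\dot z^2$ by $+\infty$ to paths that are not absolutely continuous. It is lower semicontinuous on $C[0,1]$, and the sets $\{|z_0|+\int\dot z^2\le c\}$ are compact. So the subsequence is tight. Each weak limit point $Z$ has action at most $\ell$, and its endpoints have law $\mu$.

To check the marginals, let $\varphi\in C^2(\R)$ be bounded with $|\varphi''|\le1$. Both functions $x^2/2\pm\varphi(x)$ are convex. Repeated use of Jensen's inequality gives, for $k\le n$,
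$$|\E\varphi(X)-\E\varphi(X_k)|\le\tfrac12\big(\|X\|^2-\|X_k\|^2\big)\le\tfrac12\delta_n.$$
For $t<1$ and $k=\lfloor(n+1)t\rfloor$, we also have $\|Z_t^n-X_k\|^2\le\delta_n$. Since $\delta_n\to0$, the variable $Z_t$ has law $\nu$.

Thus $Z$ is a flow and $\A(X,Y)\le\ell$. This proves $\liminf nD_n\ge\A$. Together with \eqref{limsup}, it gives the limit in Theorem~\ref{thm_action}. If $\A<\infty$, the argument applies to the whole sequence with $\ell=\A$, which proves the remaining assertions.\qed

\subsection{Tightness of the Hilbert space bound}

\begin{proof}[Proof of Corollary~\ref{cor_tight}]
We have $D_n(X,-X)=2(1+c_n)$, so the limit follows from Theorem~\ref{thm_action}. The implication $1\Rightarrow2$ is a Taylor expansion.

Assume condition 3. Let $(X,V)$ be rotation-invariant and put $V_\theta=X\cos\theta+V\sin\theta$. The law of $(X,V)$ is also invariant under reflections, so $\E[V_{\theta'}\mid V_\theta]=\cos(\theta-\theta')V_\theta$. Take $\alpha=\pi/(n+1)$ and $\F_k=\sigma(V_{k\alpha})$. Then $X_n=\cos^n(\alpha)V_{n\alpha}$ and $\cov(X,X_n)=-\cos^{n+1}\alpha$. In view of \eqref{hilbert}, condition 1 holds.

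Assume condition 2. By Theorem~\ref{thm_action}, there is a flow $Z$ with $Z_1=-Z_0$ and action $\pi^2$. Wirtinger's inequality states that $\int_0^1\dot z^2\ge\pi^2\int_0^1z^2$ whenever $z_1=-z_0$, with equality only for $z_t=a\cos\pi t+b\sin\pi t$. Since $\E\int_0^1Z_t^2\,dt=1$, equality holds almost surely. Hence $Z_t=Z_0\cos\pi t+Z_{1/2}\sin\pi t$. All these variables have the same symmetric law, so the characteristic function of $(Z_0,Z_{1/2})$ is radial. This is condition 3.
\end{proof}

\section{Bounds for every $n$ and proof of Theorem~\ref{thm_order}}

\subsection{Nearly optimal opinions}

We replace flows by discrete routes, and we require the incompressibility condition only on average and up to a constant factor. The following lemma, proved in Appendix~\ref{app_route}, turns such a route into an opinion.

\begin{lemma}\label{lem_route}
Let $(\gamma_0,\dots,\gamma_N)$ be a random sequence whose endpoints have the same joint law as $(X,Y)$. Put
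$$\eta=\frac1N\sum_{i=0}^{N-1}\Law(\gamma_i),\qquad\mathcal E=\frac1N\sum_{i=1}^N\E(\gamma_i-\gamma_{i-1})^2.$$
If $\eta\le M\nu$ for a positive integer $M$, then for every $m\ge1$
$$D_{2(M+1)m}(X,Y)\le8(M+1)\Big(\frac{2N^2}m+\frac N{\sqrt m}\Big)\mathcal E.$$
\end{lemma}

Let $F$ be the distribution function of $\nu$ and $Q$ its quantile function, so that $Q(u)\le x$ if and only if $u\le F(x)$. On an enlarged space, choose $U$ and $V$ uniform on $(0,1)$ with $X=Q(U)$ and $Y=Q(V)$. The function
$$j(u)=\P(U\le u<V)=\P(V\le u<U)$$
is $1$-Lipschitz, vanishes at $0$ and $1$, and satisfies $j(F(x))=J(x)$.

Put $N=\lceil\sqrt n\,\rceil$. The map $u\mapsto u+j(u)/(13N)$ is an increasing homeomorphism of $[0,1]$ whose fixed points are the zeros of $j$. Choose one two-sided orbit in each component of $\{j>0\}$. These orbits divide $\{j>0\}$ into countably many \emph{windows}
$$I=[u,u+|I|),\qquad j(u)=13N|I|.$$
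For each window, let
$$I^*=\{x:F(x)\in I\}=\big[Q(u),Q(u+|I|)\big),$$
and let $\Delta_I$ be the length of $I^*$. The intervals $I^*$ partition $\{J>0\}$. For $a<b$ in $I^*$, we have
\begin{equation}\label{window}
\nu\big((a,b]\big)\le|I|,\qquad J(a)\ge(13N-1)|I|\ge12\sqrt n\,|I|.
\end{equation}

We define the route as follows. If $X=Y$, it is constant. Otherwise consider the points $x_i=X+i(Y-X)/N$ for $0<i<N$. Almost surely $J(x_i)>0$ for all these points. Indeed, a fixed zero of $J$ lies strictly between $X$ and $Y$ with probability zero, and it suffices to apply this to a countable dense set of zeros.

Say that a window $I$ is \emph{used} if $I^*$ contains some $x_i$. List the used windows in their order of appearance, without repetitions, as $I_1,\dots,I_l$, where $l\le N-1$. Independently choose a uniform point $\xi_I$ in each window. The route consists of $N-l$ copies of $X$, followed by
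$$Q(\xi_{I_1}),\ \dots,\ Q(\xi_{I_l}),\ Y.$$

If $I=[u,u+|I|)$ is used, then $\min(U,V)\le F(x_i)<\max(U,V)$ for some $F(x_i)\in I$. So either $\min(U,V)\le u<\max(U,V)$, or one of $U,V$ lies in $I$. Therefore
$$\P(I\text{ is used})\le2j(u)+2|I|\le28N|I|.$$
It follows that
$$\eta\le\nu+28\sum_I|I|\Law\big(Q(\xi_I)\big)\le29\nu.$$

The point $Q(\xi_I)$ is within $\Delta_I$ of every point of $I^*$. So each step of the route is at most $|X-Y|/N$ plus the lengths $\Delta_I$ of the windows at its ends. Each used window takes part in two steps, and hence
$$\sum_{i=1}^N(\gamma_i-\gamma_{i-1})^2\le\frac{3(X-Y)^2}N+6\sum_{I\text{ used}}\Delta_I^2.$$
Taking expectations gives $\mathcal E\le3\E(X-Y)^2/n+168\sum_I|I|\Delta_I^2$.

For $n\ge60$, apply Lemma~\ref{lem_route} with $M=29$ and $m=\lfloor n/60\rfloor$. For $n<60$, use $D_n\le D_0$. In both cases we get, with an absolute constant $C$,
\begin{equation}\label{upper}
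D_n(X,Y)\le C\Big(\frac{\E(X-Y)^2}n+\sum_I|I|\Delta_I^2\Big).
\end{equation}
By \eqref{window}, the integrand in $\Phi_n$ is at least $|I|$ when $a<b$ both lie in $I^*$. These pairs form a triangle of area $\Delta_I^2/2$. Thus $\sum_I|I|\Delta_I^2\le2\Phi_n$, which proves the upper bound on $D_n$.

\subsection{Lower bound}

By \eqref{energy} and the Cauchy--Schwarz inequality, $D_n\ge\E(X-Y)^2/(n+1)$. To obtain the term $\Phi_n$, we first treat indicators. The proof is a discrete form of the argument of \citet{MM}.

\begin{lemma}\label{lem_events}
If $X$ and $Y$ take values in $\{0,1\}$, then $D_n(X,Y)\ge\E|X-Y|/(6\sqrt n)$.
\end{lemma}

\begin{proof}
Let $g(x)=x(1-x)$ and $\Psi(x)=3x^2-2x^3$. Put $v=\sum_{k=1}^n\|X_k-X_{k-1}\|^2$. Since $\E X_k=\E X^2$, we have $\E g(X_k)=\|X\|^2-\|X_k\|^2\le v$ for $k\le n$.

On $[0,1]$ we have $0\le\Psi'=6g\le3\sqrt g$ and $|\Psi''|\le6$. Therefore
$$|\Psi(x)-\Psi(y)|\le\frac32\Big(\sqrt n\,(x-y)^2+\frac{g(y)}{\sqrt n}\Big)+3(x-y)^2.$$
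Apply this with $x=X_{k-1}$ and $y=X_k$, sum over $k$, and take expectations. As $\Psi(X)=X$, we obtain $\E|X-\Psi(X_n)|\le6\sqrt n\,v$. Also, $|\Psi(X_n)-Y|\le3(X_n-Y)^2$. Hence
$$\E|X-Y|\le6\sqrt n\,\big(v+\|X_n-Y\|^2\big),$$
and the claim follows from \eqref{energy}.
\end{proof}

Return to general $X$ and $Y$, fix the sigma-algebras, and put $K=P_n\cdots P_1$. This operator preserves positivity, constants and expectations. So
$$(a,b)\mapsto\E\big[\one_{\{Y\le b\}}K\one_{\{X\le a\}}\big]$$
is the distribution function of a pair $(X',Y')$ with both marginals equal to $\nu$. Approximation by step functions in $L^2(\nu)$ gives $\E[X'Y']=\E[YX_n]$. Thus the value of \eqref{energy} equals
$$\E(X'-Y')^2=2\iint_{a<b}\big[\P(X'\le a,\ Y'>b)+\P(Y'\le a,\ X'>b)\big]\,da\,db.$$

Apply Lemma~\ref{lem_events} to the indicators of $\{X\le a\}$ and $\{Y\le a\}$, which differ with probability $2J(a)$. It gives
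$$\P(X'\le a<Y')+\P(Y'\le a<X')\ge\frac{2J(a)}{6\sqrt n}.$$
The two probabilities on the left are equal, because the marginals are equal. Therefore
$$\P(X'\le a,\ Y'>b)\ge\frac{J(a)}{6\sqrt n}-\nu\big((a,b]\big),$$
and the same holds with $X'$ and $Y'$ interchanged. We conclude that $D_n\ge4\Phi_n$. This proves the first estimate of Theorem~\ref{thm_order}.

\subsection{Asymptotic behavior as $n\to\infty$}

By \eqref{window}, $\int_{I^*}\rho\le|I|$. The Cauchy--Schwarz inequality gives $\Delta_I^2\le|I|\int_{I^*}1/\rho$, and a second use of \eqref{window} yields
$$\sum_I|I|\Delta_I^2\le\frac1{144n}\int\frac{J^2}\rho.$$
In the other direction, substitute $b=a+t/\sqrt n$ in $\Phi_n$. Since $F'=\rho$ almost everywhere, Fatou's lemma gives
$$\liminf_n n\Phi_n\ge\int_\R\int_0^\infty\Big(\frac{J(a)}6-\rho(a)t\Big)^+dt\,da=\frac1{72}\int\frac{J^2}\rho.$$
Combine these inequalities with \eqref{upper}, the lower bounds on $D_n$, and Theorem~\ref{thm_action}. This gives the estimate of $\A$ and completes the proof of Theorem~\ref{thm_order}.\qed

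\smallskip
For the example in the introduction, let the density be proportional to $|x|^\alpha$ on $[-1,1]$ with $\alpha\ge0$, and let $Y=-X$. Then $J(a)=(1-|a|^{1+\alpha})^+/2$. Put $\delta=n^{-1/(2\alpha+2)}$. For large $n$, the integral over $b$ in $\Phi_n$ has order $n^{-1}\max(|a|,\delta)^{-\alpha}$ when $|a|\le1/2$, and it is $O(1/n)$ when $1/2<|a|\le1$. Integrating in $a$, we find that $D_n(X,-X)$ has order
$$n^{-1}\quad(\alpha<1),\qquad n^{-1}\ln n\quad(\alpha=1),\qquad n^{-(\alpha+3)/(2\alpha+2)}\quad(\alpha>1).$$

\section{Bernoulli variables and proof of Theorem~\ref{thm_event}}

Let $\Lambda(x)=x-1-\ln x$. For $H>1$, put $\tau=\tau(H)=\ln H/(H-1)$. Then $\tau<1<H\tau$, and direct substitution shows that
\begin{equation}\label{specht}
\Lambda(\tau)=\Lambda(H\tau)=\ln\mathcal S(H).
\end{equation}
Fix $p<1/2$, and put $q=1-p$ and $H=q/p$.

\subsection{Nearly optimal opinions}

Let $\Theta$ be uniform on $[0,1)$. Let $Z_t=1$ if the fractional part of $\Theta+t$ is less than $p$, and $Z_t=0$ otherwise. This process is stationary, $X=Z_0$ has success probability $p$, and $Z_0Z_t=0$ for $t\in[p,q]$.

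Apply Lemma~\ref{lem_stationary} with $h=p/(n\tau)$. The resulting opinion satisfies
$$\E[XX_n]=\E[Z_0Z_{h\Gamma_n}]\le p\big[\P(\Gamma_n<n\tau)+\P(\Gamma_n>nH\tau)\big].$$
By the Chernoff bound, the two probabilities are at most $e^{-n\Lambda(\tau)}$ and $e^{-n\Lambda(H\tau)}$. By \eqref{specht}, $m_n(p)\le2p\,\mathcal S(H)^{-n}\le\mathcal S(H)^{-n}$.

\subsection{Lower bound}

Fix arbitrary sigma-algebras and let $B=\{X=1\}$. We compare our experts with experts who have the same information but assign to $B$ a prior slightly above $1/2$.

Put $G=(1+1/n)H$. Let $w=G$ on $B$ and $w=1$ elsewhere, and let $\widetilde\P$ have density $w/\E w$ with respect to $\P$. Its conditional expectations are
$$\widetilde P_kf=P_k(v_kf),\qquad v_k=\frac w{P_kw}.$$

We first bound the information lost in one step. Write $\tau'=\tau(G)$. On both values of $w$ we have $w\ln w=G\tau'(w-1)$. So, with $z=P_kw$,
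$$\widetilde P_k(\ln v_k)=G\tau'\Big(1-\frac1z\Big)-\ln z\le\Lambda(G\tau')=\ln\mathcal S(G),$$
because the middle expression is largest at $z=G\tau'$. Conditionally on $\F_k$, the variable $\ln v_k$ ranges over an interval of length $\ln G$. Hoeffding's lemma gives, for $s>0$,
$$P_k(v_k^{1+s})=\widetilde P_k(e^{s\ln v_k})\le e^{s\kappa},\qquad\kappa=\ln\mathcal S(G)+\frac s8\ln^2G.$$
Put $r=s/(1+s)$. By the conditional H\"older inequality, every bounded $f\ge0$ satisfies
$$\widetilde P_k(f^r)\le\big(P_k(v_k^{1+s})\big)^{1/(1+s)}(P_kf)^r\le e^{r\kappa}(P_kf)^r.$$
Let $\widetilde X_n=\widetilde P_n\cdots\widetilde P_1X$. Since $X^r=X$, induction yields
\begin{equation}\label{compare}
\widetilde X_n\le e^{nr\kappa}X_n^r.
\end{equation}

The variable $\widetilde X_n$ takes values in $[0,1]$ and has mean $\widetilde\P(B)$ under $\widetilde\P$. Its integral over $B$ is therefore at least $\widetilde\P(B)-\widetilde\P(B^c)$. The measures $\P$ and $\widetilde\P$ agree after conditioning on $B$, so
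$$\E[\widetilde X_n\mid B]\ge1-\frac q{pG}=\frac1{n+1}.$$
By \eqref{compare} and Jensen's inequality,
$$\E[XX_n]=p\,\E[X_n\mid B]\ge p\,e^{-n\kappa}(n+1)^{-1-1/s}.$$
Choose $s=\sqrt{\ln(n+1)/n}$. The function $\ln\mathcal S$ is smooth on $[H,2H]$, so $n\ln\mathcal S(G)$ differs from $n\ln\mathcal S(H)$ by a quantity bounded in terms of $p$. The lower bound of Theorem~\ref{thm_event} follows.\qed

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of the bound \eqref{hilbert}}\label{app_hilbert}

We may assume that $\E X=0$ and $\E[XX_n]<0$. Then all $X_k$ are nonzero. Let $\alpha_1,\dots,\alpha_{n+1}$ be the angles between consecutive vectors in the list $X_0,\dots,X_n,-X_0$. They lie in $[0,\pi/2)$, and their sum is at least $\pi$ by the triangle inequality on the sphere. Since $\|X_k\|=\|X_{k-1}\|\cos\alpha_k$ for $k\le n$,
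$$-\E[XX_n]=\|X\|^2\prod_{k=1}^{n+1}\cos\alpha_k.$$
The function $\ln\cos$ is concave and decreasing on $[0,\pi/2)$, so the product is at most $\cos^{n+1}(\pi/(n+1))$.\qed

\subsection{Proof of Lemma~\ref{lem_metric}}\label{app_metric}

The formula for $D_0$ is the definition. For symmetry, reverse the order of the sigma-algebras. For monotonicity, append $\F_{n+1}=\F$. For convexity, take the disjoint union of the probability spaces and let every expert know which of them was chosen.

To prove the triangle inequality, choose opinions $X_1,\dots,X_n$ for the pair $(X,W)$ and opinions $W_1,\dots,W_m$ for the pair $(W,Y)$. Replacing each sigma-algebra by the one generated by the corresponding opinion changes none of the opinions. So only the laws of $(X,X_1,\dots,X_n,W)$ and $(W,W_1,\dots,W_m,Y)$ matter. We can realize both on one space: sample the first list conditionally on $(X,W)$ and the second conditionally on $(W,Y)$.

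Let $\mathcal V'$ be the isometry associated with the second list. For the concatenation of the two lists of sigma-algebras, the vector in \eqref{energy} is
$$\big(X_0-X_1,\dots,X_{n-1}-X_n,\ \mathcal V'(X_n-W)\big)+\big(0,\dots,0,\ \mathcal V'W-(0,\dots,0,Y)\big).$$
The squared norms of the two summands are the values of \eqref{energy} for $(X,W)$ and $(W,Y)$. Apply the triangle inequality and take infima.\qed

\subsection{Proof of Lemma~\ref{lem_approx}}\label{app_approx}

Take $\F_k=\sigma(W_k)$. Put $d_0=X-W_0$ and $d_k=P_kW_{k-1}-W_k$ for $k\ge1$. By induction,
$$X_k=W_k+\sum_{i=0}^kP_k\cdots P_{i+1}d_i,$$
where an empty product is the identity. The first $n$ entries of $\mathcal VX$ are $X_{k-1}-P_kX_{k-1}$. Substituting, we get
\begin{align*}
\mathcal VX-(0,\dots,0,Y)={}&\big(W_0-P_1W_0,\ \dots,\ W_{n-1}-P_nW_{n-1},\ 0\big)\\
&+(0,\dots,0,W_n-Y)+\sum_{i=0}^n\mathcal V_id_i.
\end{align*}
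Here $\mathcal V_i$ is the isometry associated with $\F_{i+1},\dots,\F_n$, preceded by $i$ zero entries. Thus $\|\mathcal V_id_i\|=\|d_i\|$. Also, $\|W_{k-1}-P_kW_{k-1}\|\le\|W_{k-1}-W_k\|$, because $W_k$ is $\F_k$-measurable. The lemma follows from \eqref{energy} and the triangle inequality.\qed

\subsection{Proof of Lemma~\ref{lem_route}}\label{app_route}

Since $\gamma_0$ and $\gamma_N$ have the same law, there is a stationary Markov sequence $(\gamma^l)_{l\in\mathbb Z}$ of copies of the route with $\gamma_0^{l+1}=\gamma_N^l$. We build two processes from it. On the time interval $[l,l+1)$:
\begin{itemize}
\item the process $Z$ takes the values $\gamma_0^l,\dots,\gamma_{N-1}^l$ in turn, each for time $1/N$;
\item the process $\widehat Z$ equals $\gamma_0^l$ for time $1/2$, and then takes the values $\gamma_0^l,\dots,\gamma_{N-1}^l$ in turn, each for time $1/(2N)$.
\end{itemize}
Shift time by an independent uniform variable on $[0,1)$, which makes both processes stationary. Let $\beta$ be the law of $(Z_0,Z_1)$. Both its marginals equal $\eta$, and $(\widehat Z_0,\widehat Z_1)$ has law $\frac12\mu+\frac12\beta$.

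In an interval of length $t$, each process has at most $2Nt+1$ jumps, and the expected sum of their squares is $tN\mathcal E$. By the Cauchy--Schwarz inequality, the mean square increment over such an interval is at most $(2Nt+1)tN\mathcal E$. The variable $\Gamma_m/m-1$ has mean square $1/m$. So Lemma~\ref{lem_stationary} gives
$$D_m(\beta)\le\mathcal E',\qquad D_m\big(\tfrac12\mu+\tfrac12\beta\big)\le\mathcal E',\qquad\mathcal E'=\Big(\frac{2N^2}m+\frac N{\sqrt m}\Big)\mathcal E.$$

We now use the first process to undo the unwanted half of the second. Consider a triple that equals $(X,Y,Y)$ or $(Z_0,Z_1,Z_0)$, each with probability $1/2$. Its first two entries have law $\frac12\mu+\frac12\beta$. Its last two entries have a law that is a mixture of $\id_\nu$ and the transpose of $\beta$. By Lemma~\ref{lem_metric},
$$D_{2m}\big(\tfrac12\mu+\tfrac12\id_\eta\big)\le4\mathcal E'.$$
Since $M\nu-\eta$ is a nonnegative measure, the law
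$$\mu_*=\frac{\mu+M\id_\nu}{M+1}=\frac2{M+1}\big(\tfrac12\mu+\tfrac12\id_\eta\big)+\frac{\id_{M\nu-\eta}}{M+1}$$
satisfies $D_{2m}(\mu_*)\le8\mathcal E'/(M+1)$ by convexity.

Finally, choose an independent uniform label in $\{1,\dots,M+1\}$. Let $Y^{(i)}$ equal $Y$ if the label is at most $i$, and equal $X$ otherwise. Then $Y^{(0)}=X$, $Y^{(M+1)}=Y$, and each pair $(Y^{(i-1)},Y^{(i)})$ has law $\mu_*$. The triangle inequality gives
$$D_{2(M+1)m}(X,Y)\le(M+1)^2D_{2m}(\mu_*)\le8(M+1)\mathcal E'.\eqno\square$$

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2021)]{ABST}
I.~Arieli, Y.~Babichenko, F.~Sandomirskiy, and O.~Tamuz.
Feasible joint posterior beliefs.
\emph{Journal of Political Economy}, 129, 2021.

\bibitem[Brenier(1989)]{Brenier}
Y.~Brenier.
The least action principle and the related concept of generalized flows for incompressible perfect fluids.
\emph{Journal of the American Mathematical Society}, 2:225--255, 1989.

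\bibitem[Burdzy and Pitman(2020)]{BP}
K.~Burdzy and J.~Pitman.
Bounds on the probability of radically different opinions.
\emph{Electronic Communications in Probability}, 25, 2020.

\bibitem[Cherny and Grigoriev(2007)]{CG}
A.~S. Cherny and P.~G. Grigoriev.
Dilatation monotone risk measures are law invariant.
\emph{Finance and Stochastics}, 11:291--298, 2007.

\bibitem[Cichomski(2020)]{Cichomski}
S.~Cichomski.
Maximal spread of coherent distributions: a geometric and combinatorial perspective.
arXiv:2007.08022, 2020.

\bibitem[Czartowski et~al.(2023)]{Czartowski}
J.~Czartowski, A.~de~Oliveira~Junior, and K.~Korzekwa.
Thermal recall: memory-assisted Markovian thermal processes.
arXiv:2303.12840, 2023.

\bibitem[Dawid et~al.(1995)]{Dawid}
A.~P. Dawid, M.~H. DeGroot, and J.~Mortera.
Coherent combination of experts' opinions.
\emph{Test}, 4:263--313, 1995.

\bibitem[Komisarski(2017)]{Komisarski}
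A.~Komisarski.
Compositions of conditional expectations, Amemiya--And\^o conjecture and paradoxes of thermodynamics.
\emph{Journal of Functional Analysis}, 273, 2017.

\bibitem[Kotowski and Vir\'ag(2022)]{KV}
M.~Kotowski and B.~Vir\'ag.
Large deviations for the interchange process on the interval and incompressible flows.
\emph{Geometric and Functional Analysis}, 32, 2022.

\bibitem[Kravchenko(2024)]{Kravchenko}
E.~Kravchenko.
Coherent distributions: Hilbert space approach and duality.
arXiv:2405.04375, 2024.

\bibitem[Lan et~al.(2019)]{LHS}
G.~Lan, Z.-C. Hu, and W.~Sun.
Products of conditional expectation operators: convergence and divergence.
arXiv:1903.03917, 2019.

\bibitem[Mishchenko and Pshenichka(2017)]{MP}
E.~G. Mishchenko and P.~F. Pshenichka.
Reversible temperature exchange upon thermal contact.
\emph{American Journal of Physics}, 85, 2017.

\bibitem[Modica and Mortola(1977)]{MM}
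L.~Modica and S.~Mortola.
Un esempio di $\Gamma^-$-convergenza.
\emph{Bollettino dell'Unione Matematica Italiana B}, 14:285--299, 1977.

\bibitem[Rahman et~al.(2019)]{RVV}
M.~Rahman, B.~Vir\'ag, and M.~Vizer.
Geometry of permutation limits.
\emph{Combinatorica}, 39, 2019. arXiv:1609.03891.

\bibitem[Samet(1998)]{Samet}
D.~Samet.
Iterated expectations and common priors.
\emph{Games and Economic Behavior}, 24:131--141, 1998.

\bibitem[Specht(1960)]{Specht}
W.~Specht.
Zur Theorie der elementaren Mittel.
\emph{Mathematische Zeitschrift}, 74:91--98, 1960.

\bibitem[Swartworth et~al.(2023)]{Swartworth}
W.~Swartworth, D.~Needell, R.~Ward, M.~Kong, and H.~Jeong.
Nearly optimal bounds for cyclic forgetting.
\emph{Advances in Neural Information Processing Systems}, 36, 2023.

\end{thebibliography}
\end{document}
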